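# A CRITERION AND GENERIC RESULTS FOR THE STABILITY OF THE TURNPIKE PHENOMENON IN DISCRETE-TIME PROBLEMS WITH A LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a Lyapunov function at the terminal time along trajectories of a set-valued mapping. Zaslavski proved that, under two comparison assumptions, the turnpike phenomenon for this problem survives small perturbations which have a nearby Lyapunov function. We replace these assumptions by one weaker condition. For any class of such perturbations it implies a stable turnpike on a single level of the Lyapunov function, and it is also necessary if perturbed trajectories can always be continued. When closed balls are compact, we characterize the conclusion of Zaslavski's theorem in terms of the unperturbed system alone. If, in addition, the space has no isolated points, then a generic system with nonempty values has a stable turnpike at its global attractor, although his assumptions hold only on a nowhere dense set of systems. We apply the criterion to nonconvex von Neumann–Gale models with a strictly positive turnpike ray.

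*2020 Mathematics Subject Classification.* 37B25, 49J53, 54E52, 93D30.

*Key words and phrases.* Generic property, global attractor, Lyapunov function, set-valued mapping, turnpike.

## 1. Introduction

Discrete disperse dynamical systems were introduced by Rubinov [9] as an abstract form of the von Neumann–Gale model of economic growth [6]. Such a system is generated by a set-valued mapping, and the role of equilibrium prices is played by a function which does not increase along trajectories. The turnpike phenomenon means that trajectories which nearly maximize this function at a distant terminal time stay close to the attractor, except near the ends of the time interval. For the economic prototype this goes back to Radner [8] and Nikaido [7]; see [4, 11] for nonstationary and other homogeneous models. The abstract problem was studied by Zaslavski [12–14]. The strongest stability result for it known to us is [14, Theorem 9.2]. It concerns spaces with compact closed balls and rests on two assumptions, (C1) and (C2), which compare perturbed optimal values at different states.

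In this paper we determine when the conclusion of that theorem holds. Theorem 3.1 replaces (C1) and (C2) by a single condition (C), for an arbitrary class of perturbations. This condition gives a turnpike on one level of the Lyapunov function, and it is necessary for such a turnpike when perturbed trajectories can be continued. For the class of perturbations used in [14], Theorem 3.3 gives necessary and sufficient conditions involving only the unperturbed system. Theorem 3.4 shows that, if the space also has no isolated points, a generic system with nonempty values has a stable turnpike at its attractor, while (C2) fails on an open dense set. Theorems 3.5 and 3.6 need no comparison assumption. The first holds for most horizons, with a longer initial segment excluded. The second holds locally, at a generic member of any complete family of problems on a space with compact closed balls. Section 9 treats von Neumann–Gale models whose perturbations need not be convex and are not assumed to have a Lyapunov function.

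Several tools are borrowed. The compactness arguments of Section 4 adapt those of [14, Sections 6 and 10] and are a form of LaSalle's invariance principle [5]. Counting losses and comparing trajectories near a ray are the classical arguments of [7, 8]. Approximation by finite systems is standard in generic topological dynamics [1, 2], and Theorem 3.5 uses the finite convergence principle [10]. We also relax compactness of balls in Theorems 3.1 and 3.5, but claim no priority for this point: we have not compared it with the monograph [15].

## 2. Preliminaries

Let $(X,\rho)$ be a metric space. Fix $\widehat\theta\in X$ and put $B(r)=\{x:\rho(x,\widehat\theta)\le r\}$. We equip $X\times X$ with the sum metric $\rho_1$, and agree that $\rho(x,\emptyset)=\infty$ and $\sup\emptyset=-\infty$. Fix $\widehat\phi:X\to\mathbb R$ such that $\widehat\phi(x)\to\infty$ as $\rho(x,\widehat\theta)\to\infty$.

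A *model* is a pair $P=(\mathcal B,\psi)$, where $\emptyset\ne\mathcal B\subset X\times X$, $\psi:X\to\mathbb R$, $\psi\ge\widehat\phi$ and
$$\psi(y)\le\psi(x)\quad\text{for all }(x,y)\in\mathcal B.$$
A *trajectory* of $P$ is a sequence whose consecutive pairs belong to $\mathcal B$. It is *complete* if it is indexed by all integers. The model is *nonblocking* if for each $(x,y)\in\mathcal B$ there is $z$ with $(y,z)\in\mathcal B$. Set
$$v_T(P,x)=\sup\{\psi(x_T):\{x_t\}_{t=0}^T\text{ is a trajectory of }P,\ x_0=x\},\qquad v(P,x)=\inf_{T\ge0}v_T(P,x).$$
The numbers $v_T(P,x)$ do not increase with $T$. A trajectory $\{x_t\}_{t=0}^T$ is *$\delta$-optimal* if $\psi(x_T)\ge v_T(P,x_0)-\delta$.

Fix an unperturbed model $P_0=(\mathcal A,\phi)$ and put $a(x)=\{y:(x,y)\in\mathcal A\}$. A *$\delta$-chain* is a sequence with $\rho_1((x_t,x_{t+1}),\mathcal A)\le\delta$ for all $t$. Our *standing assumptions* are that $\mathcal A$ is closed, $\phi$ is continuous and bounded on bounded sets, $P_0$ has a trajectory $\{x_t\}_{t=0}^\infty$, and the following holds.

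**(A0)** If $c\in\mathbb R$, $T_j\to\infty$, $\delta_j\to0$, and $\{x_t^{(j)}\}_{t=-T_j}^{T_j}$ are $\delta_j$-chains with $|\phi(x^{(j)}_t)-c|\le\delta_j$ for all $t$, then $\{x_0^{(j)}\}$ has a convergent subsequence.

Sublevel sets of $\phi$ are bounded. Hence (A0) holds if $a$ maps bounded sets to relatively compact sets. It also follows from the assumption of [14]:

**(A1)** The balls $B(r)$ are compact.

The *global attractor* $\Omega(a)$ is the closed set of all $z$ such that, for each $\epsilon>0$, some trajectory of $P_0$ satisfies $\liminf_{t\to\infty}\rho(z,x_t)\le\epsilon$. A *level trajectory* is a complete trajectory of $P_0$ on which $\phi$ is constant. Let $\Lambda$ be the union of all level trajectories, and put
$$\Lambda_c=\Lambda\cap\phi^{-1}(c),\qquad m=\min\phi(\Lambda).$$
By Lemma 4.1 below, $m$ exists and $\Omega(a)\subset\Lambda$. The equality $\Lambda=\Omega(a)$ is property (1) of [14, Theorem 2.5], a standing assumption there. We also recall from [14] the property

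**(P1)** $\phi$ is injective on $\Omega(a)$.

For a natural number $k$, let $\mathfrak N_k=\mathfrak N_k(P_0)$ be the set of models $(\mathcal B,\psi)$ such that
$$|\psi-\phi|\le1/k\ \text{ on }B(k),\qquad \rho_1(e,\mathcal A)\le1/k\ \text{ for all }e\in\mathcal B\cap B(k)^2.$$
A *scheme* is a decreasing sequence of sets $\mathfrak P_k\subset\mathfrak N_k$. It is nonblocking if all its models are. Schemes allow us to restrict the perturbations or to measure them in a stronger topology. The perturbations of [14, Theorem 9.2] form the *full scheme* $\mathfrak P_k=\mathfrak N_k$.

## 3. Stability of the turnpike phenomenon

Given a scheme, we consider two turnpike properties.

**(T1)** For each $M,\epsilon>0$ there exist natural numbers $k,L$ and $\delta>0$ with the following property. For each $P\in\mathfrak P_k$, each $T\ge2L$ and each $\delta$-optimal trajectory $\{x_t\}_{t=0}^T$ of $P$ with $x_0\in B(M)$, there are integers $\tau_1\in[0,L]$ and $\tau_2\in[T-L,T]$ such that
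$$\rho(x_t,\Omega(a))\le\epsilon,\qquad t=\tau_1,\dots,\tau_2.$$
Moreover, $\tau_1=0$ if $\rho(x_0,\Omega(a))\le\delta$, and $\tau_2=T$ if $\rho(x_T,\Omega(a))\le\delta$.

**(T2)** The same statement holds with $\Lambda$ in place of $\Omega(a)$ and, for some number $c$ which may depend on the trajectory,
$$\rho(x_t,\Lambda_c)\le\epsilon,\qquad t=\tau_1,\dots,\tau_2.$$

If $\Lambda=\Omega(a)$, then (T2) implies (T1). If (P1) also holds, then $\Lambda_c$ in (T2) is a single point. Thus [14, Theorem 9.2] states that (A1), $\Lambda=\Omega(a)$, (C1) and (C2) imply (T1) for the full scheme, and also (T2) if (P1) holds.

Our condition says that a perturbed system which starts near $\Lambda$, above the lowest level, and can run for $T$ steps can do so with little loss.

**(C)** For each $M,\epsilon>0$ there exists $k$ such that
$$v_T(P,z)\ge\phi(z)-\epsilon$$
whenever $P\in\mathfrak P_k$, $T\ge1$, $z\in B(M)$, $\rho(z,\Lambda)\le1/k$, $\phi(z)\ge m+\epsilon$ and $v_T(P,z)>-\infty$.

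**Theorem 3.1.** *Let $\{\mathfrak P_k\}$ be a scheme.*

1. *(C) implies (T2). In particular, (C) and $\Lambda=\Omega(a)$ imply (T1).*
2. *If the scheme is nonblocking, then (T2) is equivalent to (C). When they hold, $c$ can be chosen independently of $T$ and of the trajectory, depending only on $M,\epsilon,P,x_0$, with $|c-v(P,x_0)|\le\epsilon$.*
3. *If $P_0\in\mathfrak P_k$ for all $k$, then (T1) implies $\Lambda=\Omega(a)$.*

For the full scheme, assumptions (C1) and (C2) of [14] consist of the next two conditions together with further inequalities which we do not need.

**(C1\*)** For each $M,\epsilon>0$ there is $k$ such that for each $z\in B(M)$ with $\rho(z,\Omega(a))\le1/k$ there is $\xi\in\Omega(a)$ with $\rho(z,\xi)\le\epsilon$ and $v_T(P,z)\ge v_T(P,\xi)-\epsilon$ for all $T\ge1$, $P\in\mathfrak P_k$.

**(C2\*)** For each $M,\epsilon>0$ there are $k$ and $\delta>0$ such that $v_T(P,\xi_2)\ge\psi(\xi_1)+\delta$ for all $T\ge1$, $P=(\mathcal B,\psi)\in\mathfrak P_k$ and $\xi_1,\xi_2\in\Omega(a)\cap B(M)$ with $\phi(\xi_1)\le\phi(\xi_2)-\epsilon$.

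**Proposition 3.2.**

1. *If $\Lambda=\Omega(a)$, then for every scheme (C1\*) and (C2\*) imply (C).*
2. *For the full scheme, (C2\*) implies that $\phi$ is constant on $\Omega(a)$.*

So Theorem 3.1 contains [14, Theorem 9.2]. It also contains the versions of that theorem in which the perturbations are restricted to a subclass. By part 2, such a restriction is needed before (C2) can apply to growth models.

For the full scheme we have a complete description.

**Theorem 3.3.** *Assume (A1) and consider the full scheme.*

1. *(T1) holds if and only if every bounded complete trajectory of $P_0$ lies in $\Omega(a)$.*
2. *Suppose that $\Lambda=\Omega(a)$ and (P1) holds. Then (T2) holds if and only if every bounded complete trajectory of $P_0$ is constant and $\phi(\Omega(a))$ has empty interior.*

Under (A1), let $\mathfrak R$ be the set of all models $(\mathcal A,\phi)$ with $\mathcal A$ closed, $\phi$ continuous and $a(x)\ne\emptyset$ for all $x$. They all satisfy the standing assumptions. We give $\mathfrak R$ the topology of uniform convergence of $\phi$ and of $\rho_1(\cdot,\mathcal A)$ on bounded sets.

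**Theorem 3.4.** *Assume that (A1) holds and $X$ has no isolated points. Then $\mathfrak R$ is completely metrizable and has a dense $G_\delta$ subset in which every model satisfies $\Lambda=\Omega(a)$ and, for its full scheme, (C), (T1) and (T2). The models satisfying (C2\*) for their full scheme form a nowhere dense subset of $\mathfrak R$.*

Isolated points must be excluded. Take $X=\{0,1,2\}$, $\phi(x)=x$ and $\mathcal A=\{(2,2),(2,1),(1,0),(0,0)\}$. By Theorem 3.3, (T1) fails for all nearby models.

The next result uses only the standing assumptions. Unlike those of the weak turnpike theorem [14, Theorem 8.2], its exceptional times depend neither on the horizon nor on the trajectory.

**Theorem 3.5.** *For each $M,\epsilon>0$ there exist natural numbers $k,L,Q$ and $\delta>0$ such that for each $P\in\mathfrak N_k$ and $x\in B(M)$ there is a set $E\ni0$ of at most $Q$ nonnegative integers with the following property. If $T\ge1$ and $s=\max(E\cap[0,T])$, then for some $c$ every $\delta$-optimal trajectory $\{x_t\}_{t=0}^T$ of $P$ with $x_0=x$ satisfies*
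$$\rho(x_t,\Lambda_c)\le\epsilon,\qquad s+L\le t\le T-L.$$
*In particular, for $\gamma\in(0,1)$ this holds on $[\gamma T,T-L]$ for all $T$ outside a set on which $\sum 1/T\le Q(1+\ln((L+1)/\gamma))$.*

Theorem 3.4 need not pass to subfamilies of $\mathfrak R$, such as that of continuous mappings. For arbitrary families we have a result which is local in the initial state.

**Theorem 3.6.** *Assume (A1). Let $(Z,d)$ be a complete metric space, let $z\mapsto x_z\in X$ be continuous, and let $P_z$, $z\in Z$, be models satisfying the standing assumptions. Suppose that for each $z$ and $k$ we have $P_{z'}\in\mathfrak N_k(P_z)$ for all $z'$ near $z$. Then every $z$ in a dense $G_\delta$ subset of $Z$ has the following property.*

*For each $\epsilon>0$ there are $L$ and $\delta>0$ such that, if $d(z',z)\le\delta$ and $T\ge2L$, then every $\delta$-optimal trajectory $\{x_t\}_{t=0}^T$ of $P_{z'}$ starting at $x_{z'}$ satisfies*
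$$\rho(x_t,\Lambda_c)\le\epsilon,\qquad L\le t\le T-L.$$
*Here $c=v(P_z,x_z)$ and $\Lambda_c$ is formed for $P_z$.*

Example 8.1 shows that "generic" cannot be replaced here by "almost every".

## 4. Auxiliary results

**Lemma 4.1.**

1. *In (A0), a subsequence of $\{x_0^{(j)}\}$ converges to a point of $\Lambda_c$.*
2. *The set $\Lambda$ is nonempty and closed, contains $\Omega(a)$, and has compact intersection with each ball $B(r)$. The set $\phi(\Lambda)$ is closed and bounded below.*
3. *For each $M,\epsilon>0$ there is $\beta>0$ such that $|\phi(x)-\phi(\xi)|\le\epsilon$ whenever $x\in B(M)$, $\xi\in\Lambda$ and $\rho(x,\xi)\le\beta$.*

*Proof.* Apply (A0) to the shifted chains and diagonalize. Along a subsequence, $x_t^{(j)}$ converges for every $t$. Since $\mathcal A$ is closed and $\phi$ is continuous, the limit is a level trajectory. This proves part 1.

A bounded sequence in $\Lambda$ has a subsequence along which $\phi$ converges. Part 1, applied to the level trajectories through its points, gives a further subsequence converging in $\Lambda$. Thus $\Lambda$ is closed and each $\Lambda\cap B(r)$ is compact. The function $\phi$ is bounded below and has bounded sublevel sets, so $\phi(\Lambda)$ is closed and bounded below. Along an infinite trajectory of $P_0$ the values $\phi(x_t)$ converge, so part 1 gives $\rho(x_t,\Lambda)\to0$. Hence $\Lambda\neq\emptyset$ and $\Omega(a)\subset\Lambda$.

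Part 3 follows from the continuity of $\phi$ and the compactness of $\Lambda\cap B(M+1)$. □

**Lemma 4.2.** *Let $\epsilon>0$.*

1. *For each $c$ there is a natural number $j$ such that every $1/j$-chain $\{x_t\}_{t=-j}^j$ with $|\phi(x_t)-c|\le1/j$ for all $t$ satisfies $\rho(x_0,\Lambda_c)\le\epsilon$.*
2. *For each $M>0$ there are a natural number $N$, a number $\beta\in(0,\epsilon)$ and a function $c(\gamma)$ on $[-M,M]$ with $|c(\gamma)-\gamma|\le\epsilon$ such that the following holds. If $\{x_t\}_{t=s_1}^{s_2}$ is a $\beta$-chain with $|\phi(x_t)-\gamma|\le\beta$ for all $t$, then*
$$\rho(x_t,\Lambda_{c(\gamma)})\le\epsilon,\qquad s_1+N\le t\le s_2-N.$$
*If also $\rho(x_{s_i},\Lambda)\le\beta$ for $i=1,2$, this inequality holds for all $t\in[s_1,s_2]$.*

*Proof.* If part 1 failed for every $j$, we would contradict Lemma 4.1(1). Denote by $j(c)$ the number it provides.

Cover $[-M,M]$ by finitely many intervals $|\gamma-c_i|<\min\{\epsilon,1/(2j(c_i))\}$, and let $c(\gamma)$ be the centre of one containing $\gamma$. Put $N=\max_i j(c_i)$ and $\beta_0=1/(2N)$. The first assertion of part 2 then holds with $\beta_0$ in place of $\beta$.

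By Lemma 4.1(3), choose $\beta<\min\{\epsilon,\beta_0/2\}$ so that $|\phi(x)-\phi(\xi)|\le\beta_0/2$ whenever $\phi(x)\le M+1$, $\xi\in\Lambda$ and $\rho(x,\xi)\le\beta$. Suppose that $x_{s_i}$ is within $\beta$ of $\xi_i\in\Lambda$ for $i=1,2$. Prolong the chain backward by the past of a level trajectory through $\xi_1$, and forward by the future of one through $\xi_2$. The result is a $\beta_0$-chain on which $|\phi-\gamma|\le\beta_0$, and the first assertion applies to it. □

**Lemma 4.3.** *For each $M,\epsilon>0$ there are $N$ and $\beta>0$ with the following property. Every $\beta$-chain $\{x_t\}_{t=0}^N$ such that $|\phi(x_t)|\le M$ and $\phi(x_t)\le\phi(x_s)+\beta$ for all $s\le t$ contains a point within $\epsilon$ of $\Lambda$.*

*Proof.* Take $N_0,\beta_0$ from Lemma 4.2(2). Put $\beta=\beta_0/2$ and $N=2N_0q$, where $q\ge2M/\beta$ is an integer. On one of the $q$ consecutive blocks $[s,s+2N_0]$ we have $\phi(x_s)-\phi(x_{s+2N_0})\le\beta$. Then $|\phi(x_t)-\phi(x_s)|\le\beta_0$ on that block, and Lemma 4.2(2) applies at its midpoint. □

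**Lemma 4.4.** *For each $M>0$ there is $M_1\ge M$ such that, if $k\ge M_1$, every trajectory of a model $(\mathcal B,\psi)\in\mathfrak N_k$ starting in $B(M)$ is a $1/k$-chain in $B(M_1)$ and satisfies*
$$|\psi(x_t)-\phi(x_t)|\le1/k,\qquad|\phi(x_t)|,\ |\psi(x_t)|\le M_1.$$

*Proof.* If $k\ge M$, then $\widehat\phi(x_t)\le\psi(x_t)\le\psi(x_0)\le\sup_{B(M)}\phi+1$. So the trajectory lies in a ball $B(R)$, where $R\ge M$ depends only on $M$. Take $M_1=R+1+\sup_{B(R)}|\phi|$. □

**Lemma 4.5.** *For each $M,\epsilon>0$ there are $k,N$ and $\delta\in(0,\epsilon)$ such that the following holds for $P\in\mathfrak N_k$ and $x\in B(M)$.*

1. *If $s\le T$ and $-\infty<v_s(P,x)\le v_T(P,x)+\delta$, then there is $c$ with $|c-v_s(P,x)|\le\epsilon$ such that every $\delta$-optimal trajectory $\{x_t\}_{t=0}^T$ from $x$ satisfies $\rho(x_t,\Lambda_c)\le\epsilon$ for $s+N\le t\le T-N$.*
2. *If $v(P,x)>-\infty$, then for each $S\ge1$ there are $c\in\phi(\Lambda)$ and $z\in X$ such that*
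$$|c-v(P,x)|\le2\epsilon,\qquad\rho(z,\Lambda_c)\le\epsilon,\qquad v_S(P,z)\ge v(P,x)-\epsilon.$$

*Proof.* Take $M_1$ from Lemma 4.4, and $N,\beta$ from Lemma 4.2(2) for $M_1,\epsilon$. Put $\delta=\beta/3$ and let $k\ge\max\{M_1,1/\delta\}$. With $\gamma=v_s(P,x)$ we have
$$\gamma-2\delta\le\psi(x_T)\le\psi(x_t)\le\psi(x_s)\le\gamma,\qquad s\le t\le T.$$
Thus $|\phi(x_t)-\gamma|\le\beta$ on $[s,T]$, and part 1 follows.

For part 2, choose $s$ with $v_s(P,x)\le v(P,x)+\delta$. Apply part 1 with $T=s+2N+S$ and take $z=x_{s+N}$. □

## 5. Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.*

**Part 1.** Let $M,\epsilon>0$. We choose constants in the following order.

- Take $M_1$ from Lemma 4.4.
- Take $\beta$ and $c(\cdot)$ from Lemma 4.2(2) for $M_1,\epsilon$, and put $\eta=\beta/10$.
- Take $k_0$ from (C) for $M_1,\eta$.
- Choose $\delta\le\min\{\eta,1/k_0\}$ so that $|\phi(x)-\phi(\xi)|\le\eta$ for $x\in B(M_1)$ and $\xi\in\Lambda$ with $\rho(x,\xi)\le\delta$.
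- Take $N_1,\beta_1$ from Lemma 4.3 for $M_1,\delta$.
- Put $L=N_1+1$ and choose $k\ge\max\{k_0,M_1,1/\eta,2/\beta_1\}$.

Let $P=(\mathcal B,\psi)\in\mathfrak P_k$ and $T\ge2L$, and let $\{x_t\}_{t=0}^T$ be $\delta$-optimal with $x_0\in B(M)$. By Lemma 4.4, $\phi(x_t)\le\phi(x_s)+2/k$ for $s\le t$. Lemma 4.3 therefore gives $\tau_1\le N_1$ and $\tau_2\ge T-N_1$ with
$$\rho(x_{\tau_i},\Lambda)\le\delta,\qquad i=1,2.$$
We take $\tau_1=0$ if $\rho(x_0,\Lambda)\le\delta$, and $\tau_2=T$ if $\rho(x_T,\Lambda)\le\delta$. Put $\gamma=\psi(x_{\tau_1})$.

Suppose first that $\phi(x_{\tau_1})\ge m+\eta$. Since $v_{T-\tau_1}(P,x_{\tau_1})>-\infty$, condition (C) gives
$$\psi(x_{\tau_2})\ge\psi(x_T)\ge v_T(P,x_0)-\delta\ge v_{T-\tau_1}(P,x_{\tau_1})-\delta\ge\phi(x_{\tau_1})-2\eta\ge\gamma-3\eta.$$
If instead $\phi(x_{\tau_1})<m+\eta$, then
$$\psi(x_{\tau_2})\ge\phi(x_{\tau_2})-\eta\ge m-2\eta\ge\gamma-4\eta.$$
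In both cases
$$|\phi(x_t)-\gamma|\le5\eta,\qquad\tau_1\le t\le\tau_2.\tag{5.1}$$
The last assertion of Lemma 4.2(2) yields (T2).

**Part 2.** Let the scheme be nonblocking and assume (C). We continue the preceding argument. First,
$$v(P,x_0)\le\psi(x_T)+\delta\le\gamma+\eta.$$
In the first case all the numbers $v_S(P,x_{\tau_1})$ are finite, so (C) gives $v(P,x_0)\ge v(P,x_{\tau_1})\ge\gamma-2\eta$. In the second case, continue the trajectory indefinitely. By Lemma 4.3 it comes within $\delta$ of $\Lambda$ infinitely often, so $v(P,x_0)\ge m-2\eta\ge\gamma-4\eta$.

Together with (5.1), this gives $|\phi(x_t)-v(P,x_0)|\le\beta$ on $[\tau_1,\tau_2]$. Hence we may take $c=c(v(P,x_0))$.

Conversely, assume (T2) and let $M,\epsilon>0$. Take $M_1$ from Lemma 4.4 and $\beta$ from Lemma 4.1(3) for $M_1,\epsilon/3$. Take $k_0,L,\delta$ from (T2) for $M,\beta$, and let $k\ge\max\{k_0,M_1,1/\delta,3/\epsilon\}$.

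Let $P,z,T$ be as in (C). Since $P$ is nonblocking, it has a $\delta$-optimal trajectory $\{x_t\}_{t=0}^{T+2L}$ starting at $z$. For this trajectory $\tau_1=0$ and $\tau_2\ge T$. Thus $\phi(z)$ and $\phi(x_T)$ are within $\epsilon/3$ of the same number $c$, and
$$v_T(P,z)\ge\psi(x_T)\ge\phi(z)-\epsilon.$$

**Part 3.** Let $\{y_t\}$ be a level trajectory. It is bounded, and each piece $\{y_{t-L}\}_{t=0}^{2L}$ is optimal for $P_0$. By (T1), $\rho(y_0,\Omega(a))\le\epsilon$ for every $\epsilon>0$. Hence $\Lambda\subset\Omega(a)$. □

*Proof of Proposition 3.2.* Let $M,\epsilon>0$ and put $\eta=\epsilon/4$. Below, $k$ is large depending only on $M$ and $\epsilon$, and $P,z,T$ are as in (C).

By (C1\*) and Lemma 4.1(3), there is $\xi\in\Lambda\cap B(M+1)$ with
$$|\phi(\xi)-\phi(z)|\le\eta,\qquad v_T(P,z)\ge v(P,\xi)-\eta.$$
In particular $\phi(\xi)\ge m+\eta$. Let $c_1$ be the largest element of $\phi(\Lambda)$ not exceeding $\phi(\xi)-\eta$, and let $\xi_1\in\Lambda_{c_1}$. Both $\xi$ and $\xi_1$ lie in a ball depending only on $M$. So (C2\*) provides $\delta\in(0,\eta)$, depending only on $M$ and $\epsilon$, such that
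$$v(P,\xi)\ge\psi(\xi_1)+\delta\ge c_1+\delta/2.$$
By Lemma 4.5(2), some $c\in\phi(\Lambda)$ satisfies $|c-v(P,\xi)|\le\delta/4$. Then $c>c_1$, and the choice of $c_1$ forces $c>\phi(\xi)-\eta$. Hence $v(P,\xi)\ge\phi(\xi)-2\eta$ and $v_T(P,z)\ge\phi(z)-4\eta$. This proves part 1.

Suppose that $\xi_1,\xi_2\in\Omega(a)$ and $\phi(\xi_1)<\phi(\xi_2)$. Since $\xi_1\in\Lambda$, there is $y\in a(\xi_1)$. The model $P=(\{(\xi_1,y)\},\phi)$ belongs to every $\mathfrak N_k$, and $v_1(P,\xi_2)=-\infty$. So (C2\*) fails. □

## 6. Proof of Theorem 3.3

**Part 1, sufficiency.** The hypothesis gives $\Lambda=\Omega(a)$. Let $M,\beta>0$ and take $M_1$ from Lemma 4.4. Choose $R\ge M_1$ so that all level trajectories meeting $B(M_1+1)$ lie in $B(R)$. By (A1) and diagonalization, there is a natural number $j$ with the following property:

$(*)$ for each $1/j$-chain $\{x_t\}_{t=-j}^j\subset B(R)$ there is a bounded complete trajectory $\{y_t\}$ of $P_0$ with $\rho(x_t,y_t)\le\beta$ for $t=0,1$.

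Put $L=j$ and $\delta=1/j$, and let $k\ge\max\{j,M_1\}$. Consider any trajectory $\{x_t\}_{t=0}^T$ of $P\in\mathfrak N_k$ with $x_0\in B(M)$ and $T\ge2L$. If $\rho(x_0,\Lambda)\le\delta$, prolong it backward by a level trajectory, as in Lemma 4.2, and put $\tau_1=0$. Otherwise put $\tau_1=L$. Treat the right end in the same way. Then $(*)$ applies around every $t\in[\tau_1,\tau_2]$ and gives $\rho(x_t,\Omega(a))\le\beta$. This is (T1).

**Part 1, necessity.** Assume (T1). By Theorem 3.1(3), $\Lambda=\Omega(a)$. Let $\{y_t\}$ be a bounded complete trajectory of $P_0$, contained in $B(M)$, and let $\epsilon>0$. Take $k,L,\delta$ from (T1). The values $\phi(y_t)$ converge as $t\to-\infty$. By Lemma 4.2(1) there is $n\ge1$ with $\rho(y_{-n},\Lambda)\le\delta$.

For $z\in\{y_t:t\ge-n\}$ put $f(z)=y_{t+1}$, where $t$ is the largest index in $[-n,-1]$ with $y_t=z$. If there is no such index, use any $t\ge0$ with $y_t=z$. The orbit of $y_{-n}$ under $f$ reaches $y_0$ in at most $n$ steps, because the indices used increase strictly until then.

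The graph of $f$ is contained in $\mathcal A$, so together with $\phi$ it forms a model in $\mathfrak N_k$. This model has only one trajectory from $y_{-n}$ with horizon $n+2L$, which is therefore optimal. For it $\tau_1=0$ and $\tau_2\ge n$. Hence $\rho(y_0,\Omega(a))\le\epsilon$. As $\epsilon$ is arbitrary, $y_0\in\Omega(a)$. The same argument applies to every shift of $\{y_t\}$.

**Part 2, sufficiency.** Let $M,\epsilon>0$, and let $\eta$ be the number $\beta$ of Lemma 4.2(2) for $M_1,\epsilon$. Since $\phi(\Lambda)$ is closed and nowhere dense, there is $\sigma>0$ such that every subinterval of $[-M_1,M_1]$ of length $\eta$ contains a closed interval of length $5\sigma$ disjoint from $\phi(\Lambda)$.

Repeat the sufficiency proof of part 1 with $k\ge1/\eta$, and with $\beta\le\eta$ so small that Lemma 4.1(3) holds for $M_1,\sigma$. Now $y_0=y_1\in\Lambda$ in $(*)$. Therefore, on $[\tau_1,\tau_2]$, each value $\phi(x_t)$ is within $\sigma$ of $\phi(\Lambda)$, and consecutive values differ by at most $2\sigma$. Such a sequence cannot cross any of the intervals of length $5\sigma$ above. So $|\phi(x_t)-\phi(x_{\tau_1})|\le\eta$ on $[\tau_1,\tau_2]$, and Lemma 4.2(2) gives (T2).

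**Part 2, necessity.** Assume (T2). By (P1), level trajectories are constant, so $(\xi,\xi)\in\mathcal A$ for all $\xi\in\Lambda$. By part 1, all bounded complete trajectories lie in $\Lambda$.

If one of them is not constant, then $\mathcal A$ contains a pair of distinct points of $\Lambda$. If $\phi(\Lambda)$ contains a nondegenerate compact interval, then the inverse of $\phi|_\Lambda$ is continuous on it. In either case there are distinct $\xi,\xi'\in\Lambda$ which, for every $k$, are joined by a $1/k$-chain $\xi=z_0,\dots,z_l=\xi'$ along which $\phi$ strictly decreases.

Let $\mathcal B$ consist of the steps of this chain and the pair $(\xi',\xi')$. Then $(\mathcal B,\phi)\in\mathfrak N_k$. Its only trajectory from $\xi$ with horizon $l+2L$ is optimal, and it begins and ends in $\Lambda$. By (T2) and (P1), $\rho(\xi,\xi')\le2\epsilon$. This is false for small $\epsilon$. □

## 7. Proof of Theorem 3.4

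Suppose that $\rho_1(\cdot,\mathcal A_j)$ and $\phi_j$ converge uniformly on bounded sets, where $(\mathcal A_j,\phi_j)\in\mathfrak R$. By (A1), the first limit is the distance function of its zero set $\mathcal A$. Every point of $\mathcal A$ is a limit of points of $\mathcal A_j$, so $(\mathcal A,\lim\phi_j)$ is a model. Points $y_j\in a_j(x)$ form a bounded sequence because $\widehat\phi(y_j)\le\phi_j(x)$, so $a(x)\ne\emptyset$. Thus $\mathfrak R$ is closed in a complete metrizable space of pairs of continuous functions.

Call $(\mathcal A,\phi)\in\mathfrak R$ *simple* if there are a finite set $F$, a map $f:F\to F$ and $r>0$ with the following properties:

- $\mathcal A\subset X\times F$;
- the open balls of radius $r$ about the points of $F$ are disjoint;
- on the ball about $p\in F$ we have $a\equiv\{f(p)\}$ and $\phi\equiv\phi(p)$.

In a simple model, $\phi$ is constant on each cycle of $f$.

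**Step 1. Models with finite range are dense.** Let $(\mathcal A,\phi)\in\mathfrak R$, $R_0,\epsilon>0$ and $R>\max_{B(R_0)}\phi$. Write the compact set $\{\phi\le R\}$ as a finite union of nonempty compact sets $K_i$ of diameter at most $\epsilon$. Let $p_i$ minimize $\phi$ on $K_i$, numbered so that $p_1$ minimizes $\phi$ on $X$. Put
$$\mathcal A_1=\bigcup_i\{(x,p_i):a(x)\cap K_i\ne\emptyset\}\ \cup\ \big(\{\phi\ge R\}\times\{p_1\}\big).$$
Then $(\mathcal A_1,\phi)\in\mathfrak R$. For $x\in B(R_0)$, the Hausdorff distance between $a_1(x)$ and $a(x)$ is at most $\epsilon$. Let $R_0\to\infty$ and $\epsilon\to0$.

**Step 2. Simple models are dense.** Let $\mathcal A\subset X\times F$ with $F$ finite, and let $\epsilon>0$. Choose a continuous nondecreasing $h:\mathbb R\to\mathbb R$ with $s\le h(s)\le s+\epsilon$ which is constant near each $\phi(p)$, $p\in F$. Put $\phi'=h\circ\phi$.

Choose disjoint closed balls $D_p$ about the points $p\in F$, of radius less than $\epsilon$, such that $\phi'$ is constant on $D_p$ and $a(x)\subset a(p)$ for $x\in D_p$. The last requirement can be met because $\mathcal A$ is closed and $F$ is finite. Choose $f(p)\in a(p)$. Since $p$ is not isolated, we can choose $p'\in D_p\setminus\{p\}$. Let $0<r<\min_p\rho(p,p')$.

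Remove from $\mathcal A$ all pairs $(x,y)$ with $\rho(x,F)<r$. Then add the sets
$$\{x:\rho(x,p)\le r\}\times\{f(p)\}\quad\text{and}\quad\{p'\}\times a(p),\qquad p\in F.$$
The resulting set $\mathcal A'$ is closed, and $(\mathcal A',\phi')$ is a simple model. Each added pair is within $\epsilon$ of $\mathcal A$, and each removed pair $(x,q)$ is within $2\epsilon$ of an added pair $(p',q)$.

**Step 3. Simple models with two cycles on different levels are dense.** Let $(\mathcal A,\phi)$ be simple, let $p_i$, $i\in\mathbb Z/l\mathbb Z$, be a cycle of $f$, and let $0<\epsilon<r$. Choose closed balls $D_i$, with centres $p_i'$ and a common radius $r'>0$, such that
$$D_i\subset\{x:0<\rho(x,p_i)<\epsilon\}.$$
Add to $\phi$ a continuous function with values in $[0,\epsilon]$ which equals $\epsilon$ on each $D_i$ and vanishes near $F$. Remove the pairs $(x,y)$ with $\rho(x,p_i')<r'$ for some $i$, and add the sets $D_i\times\{p_{i+1}'\}$.

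We obtain a simple model whose graph is within Hausdorff distance $2\epsilon$ of $\mathcal A$. Its cycles $\{p_i\}$ and $\{p_i'\}$ lie on different levels. Denote by $\mathfrak S$ the dense set of simple models with two cycles on different levels.

**Step 4. Neighborhoods of simple models.** Let $P'=(\mathcal A',\phi')\in\mathfrak S$, with data $F,f,r$, and let $n$ be a natural number. Choose $\eta<\min\{1/n,r/4\}$ such that the levels of some two cycles differ by more than $2\eta$. Choose $n'\ge n$ with $F\subset B(n')$, and $R\ge n'$ with
$$\{\widehat\phi\le\max\nolimits_{B(n')}\phi'+1\}\subset B(R).$$
Let $O(P',n)$ be an open neighborhood of $P'$ in which every model $(\mathcal A,\phi)$ satisfies
$$|\phi-\phi'|\le\eta/2\ \text{ on }B(R),\qquad\rho_1(e,\mathcal A')\le\eta/2\ \text{ for }e\in\mathcal A\cap B(R+1)^2.$$

Let $P_0\in O(P',n)$, $k\ge\max\{R,2/\eta\}$ and $P=(\mathcal B,\psi)\in\mathfrak N_k(P_0)$. The choice $P=P_0$ is allowed. A trajectory of $P$ starting in $B(n')$ stays in $B(R)$, where $|\psi-\phi'|\le\eta$, and each of its steps is within $\eta$ of $\mathcal A'$. Since $3\eta<r$, it follows that
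$$\rho(x_t,F)\le\eta\ \ (t\ge1),\qquad p\in F,\ \rho(x_t,p)\le2\eta\ \Longrightarrow\ \rho(x_{t+1},f(p))\le\eta.\tag{7.1}$$

In particular, an infinite trajectory of $P_0$ starting at a periodic point $p$ of $f$ has a cluster point within $\eta$ of $p$. This point belongs to $\Omega(a)$, and the value of $\phi$ there is within $\eta/2$ of $\phi'(p)$. So $\phi$ is not constant on $\Omega(a)$. By Proposition 3.2(2), (C2\*) fails on the open dense set $\bigcup_{P'\in\mathfrak S}O(P',1)$.

**Step 5. The generic set.** Let $P_0$ belong to the dense $G_\delta$ set
$$\bigcap_{n\ge1}\ \bigcup_{P'\in\mathfrak S}O(P',n),$$
and let $M,\epsilon>0$. Choose $n\ge\max\{M,2/\epsilon\}$ so that all level trajectories meeting $B(M+1)$ lie in $B(n)$. Choose $P'$ with $P_0\in O(P',n)$, and let $\eta,k$ be as in Step 4.

Let $\xi\in\Lambda\cap B(M+1)$, and let $\{y_t\}$ be a level trajectory with $y_0=\xi$. By (7.1), each $y_t$ is within $\eta$ of a unique $q_t\in F$, and $q_{t+1}=f(q_t)$ for all integers $t$. As $F$ is finite, $q_0$ is periodic. Hence $\{y_t\}_{t\ge0}$ has a cluster point within $2\eta\le\epsilon$ of $\xi$. Since $M$ and $\epsilon$ are arbitrary, $\Lambda=\Omega(a)$.

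Finally, let $z\in B(M)$ satisfy $\rho(z,\Lambda)\le1/k$. By the previous paragraph, $z$ is within $2\eta$ of a periodic point $q_0$ of $f$. By (7.1), every trajectory of a model $(\mathcal B,\psi)\in\mathfrak N_k$ starting at $z$ satisfies $\rho(x_T,f^T(q_0))\le2\eta$. Therefore $\phi'(x_T)=\phi'(q_0)=\phi'(z)$, and
$$\psi(x_T)\ge\phi(z)-2\eta\ge\phi(z)-\epsilon.$$
Thus (C) holds, and Theorem 3.1 gives (T1) and (T2). □

## 8. Proofs of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* Take $M_1$ from Lemma 4.4 and $k\ge M_1$, $N$, $\delta$ from Lemma 4.5. Put $L=N$ and write $v_T=v_T(P,x)$. Let $E$ consist of $0$ and all $T\ge1$ such that
$$v_T>-\infty\quad\text{and}\quad\lfloor v_T/\delta\rfloor<\lfloor v_{T-1}/\delta\rfloor.$$
The finite values $v_T$ are nonincreasing and lie in $[-M_1,M_1]$. So $E$ has at most $Q=\lceil2M_1/\delta\rceil+2$ elements.

If $v_T=-\infty$, there is nothing to prove. Otherwise $v_s\le v_T+\delta$ for $s=\max(E\cap[0,T])$, and Lemma 4.5(1) applies.

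If $s+L>\gamma T$, then $s'\le T<(L+1)s'/\gamma$, where $s'=\max\{s,1\}$. The sum of $1/T$ over this range is at most $1+\ln((L+1)/\gamma)$. Summing over $s\in E$ completes the proof. □

*Proof of Theorem 3.6.* Put $g_T(z)=v_T(P_z,x_z)$ and $g=\inf_Tg_T$.

Let $z_j\to z$, and take $1/j$-optimal trajectories of $P_{z_j}$ from $x_{z_j}$ with a fixed horizon $T$, whenever they exist. By Lemma 4.4 and (A1), every subsequence of them has a further subsequence converging to a trajectory of $P_z$ from $x_z$, with convergence of the terminal values. Hence $g_T$ is upper semicontinuous, and so is $g$. An upper semicontinuous extended real function on a complete metric space is continuous at all points of a dense $G_\delta$ set (see [3]). Let $z$ be a point of continuity of $g$, and put $P_0=P_z$ and $c=g(z)$.

Suppose that $c=-\infty$. By Lemma 4.4, the finite values of the functions $g_T$ near $z$ have a common lower bound. So $g_S(z)=-\infty$ for some $S$, and $g_S=-\infty$ near $z$ by semicontinuity. With $L=S+1$ there are no trajectories to consider.

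Now let $c$ be finite. Take $j$ from Lemma 4.2(1), put $\eta=1/(3j)$, and choose $S$ with $g_S(z)<c+\eta$. Let $k\ge1/\eta$ be so large that Lemma 4.4 applies to initial states near $x_z$. For small $\delta\le\eta$, the inequality $d(z',z)\le\delta$ implies
$$P_{z'}=(\mathcal B,\psi)\in\mathfrak N_k,\qquad g_S(z')\le c+\eta,\qquad g(z')\ge c-\eta.$$
A $\delta$-optimal trajectory from $x_{z'}$ then satisfies $c-2\eta\le\psi(x_t)\le c+\eta$ for $S\le t\le T$. Thus $|\phi(x_t)-c|\le1/j$ on this interval, and we may take $L=S+j$. □

**Example 8.1.** Let $X=[0,1]^2$ and $\phi(u,w)=\widehat\phi(u,w)=w$. Let $C_1\subset C_2\subset\dots$ be compact nowhere dense subsets of $[0,1]$ whose union $C_\infty$ has measure one. Define
$$F=([0,1]\times\{0\})\cup\bigcup_n\big(C_n\times\{1/n\}\big),\qquad f(u,w)=\big(u,\ w-\tfrac12\rho((u,w),F)\big).$$
The set $F$ is closed. Let $\mathcal A$ be the graph of the Lipschitz map $f$. Every trajectory is optimal and descends vertically towards the first point of $F$ at or below its starting point. Thus $\Lambda=\Omega(a)=F$.

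If $u\in C_\infty$ and $w>0$, the trajectory from $(u,w)$ converges to $(u,1/n)$ for some $n$. Put $\sigma=1/n-1/(n+1)$. By Baire's theorem there are points $u'\notin C_\infty$ arbitrarily close to $u$. The trajectory from $(u',w)$ descends to level $0$, so it crosses the level $1/n-\sigma/2$. At least one endpoint of the crossing step is more than $\sigma/4$ away from $F$. By the continuity of $f$, the time of this step tends to infinity as $u'\to u$.

So, for $Z=X$ and $P_z=P_0$, the conclusion of Theorem 3.6 fails at almost every initial state. The example also shows that the elements of $E$ in Theorem 3.5 cannot be bounded uniformly.

## 9. Stability for von Neumann–Gale models

Let $X=\mathbb R^d_+$ with the coordinatewise order and the norm $\|x\|=\sum p_i|x_i|$, where all $p_i>0$. Put $\widehat\theta=0$ and $\phi=\widehat\phi=\|\cdot\|$. A *technology* is a set $\mathcal B\subset X\times X$ such that:

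- $\mathcal B$ is invariant under multiplication by positive numbers;
- every $x\in X$ is the first entry of some pair in $\mathcal B$;
- $(x,y)\in\mathcal B$ and $x'\ge x$ imply $(x',y)\in\mathcal B$.

Convexity is not required. Assume that $\mathcal A$ is a closed technology, $(\mathcal A,\phi)$ is a model, and $\Lambda=\{c\xi:c\ge0\}$, where $\|\xi\|=1$ and all coordinates of $\xi$ are positive. Fix $K\ge1$ such that $-K\|u\|\xi\le u\le K\|u\|\xi$ for all $u\in\mathbb R^d$.

A technology $\mathcal B$ is *$\delta$-close* to $\mathcal A$ if
$$\rho_1((x,y),\mathcal A)\le\delta\|x\|\ \text{ for all }(x,y)\in\mathcal B,\qquad\rho_1((\xi,\xi),\mathcal B)\le\delta.$$
The first inequality gives $\|y\|\le(1+\delta)\|x\|$. Let $w_T(x)$ be the supremum of $\|x_T\|$ over the trajectories of $\mathcal B$ from $x$. This function is monotone and positively homogeneous, so $w_{T+S}(\xi)\le Kw_T(\xi)w_S(\xi)$. By Fekete's lemma the growth rate
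$$\lambda=\lim_{T\to\infty}w_T(\xi)^{1/T}$$
exists, and $Kw_T(\xi)\ge\lambda^T$ for all $T$.

**Theorem 9.1.** *Under these assumptions, for each $M,\epsilon>0$ there are $L$ and $\delta>0$ with the following property. For each technology $\mathcal B$ which is $\delta$-close to $\mathcal A$ and each $x\in B(M)$, there is $c\ge0$ such that every trajectory $\{x_t\}_{t=0}^T$ of $\mathcal B$ with $x_0=x$, $T\ge2L$ and $\|x_T\|\ge(1-\delta)w_T(x)$ satisfies*
$$\|\lambda^{-t}x_t-c\xi\|\le\epsilon,\qquad L\le t\le T-L.$$
*If $x\ge\kappa\xi$ with $\kappa\ge0$, then $c\ge\kappa-\epsilon$.*

*Proof.* We use two observations. First,
$$\rho(z,\Lambda)\le\beta\ \Longrightarrow\ (\|z\|-2K\beta)\xi\le z\le(\|z\|+2K\beta)\xi.\tag{9.1}$$
Second, if a trajectory of $\mathcal B$ satisfies $x_t\ge\mu x_s$ with $s<t$, $\mu>0$ and $x_s\ne0$, then
$$\lambda\ge\mu^{1/(t-s)}.\tag{9.2}$$
Indeed, monotonicity and homogeneity give $w_{j(t-s)}(x_s)\ge\mu^j\|x_s\|$ for all $j$.

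Applying (9.2) to a pair of $\mathcal B$ within $2\delta$ of $(\xi,\xi)$, we obtain for small $\delta$
$$\frac{1-2K\delta}{1+2K\delta}\le\lambda\le1+\delta.$$
The technology $\{(x,y/\lambda):(x,y)\in\mathcal B\}$ has growth rate $1$ and trajectories $\lambda^{-t}x_t$. It is $\delta'$-close to $\mathcal A$, where $\delta'\to0$ as $\delta\to0$. So we may assume that $\lambda=1$.

**Step 1. Construction of a Lyapunov function.** Let $\eta\in(0,1)$. We claim that, for small $\delta$, all trajectories of $\mathcal B$ satisfy $\|x_T\|\le(1+\eta)\|x_0\|$.

Take $N,\beta$ from Lemma 4.3 for the numbers $4$ and $\eta/(12K)$, and put $q=(1+\delta)^N$. Let $\delta$ be so small that
$$4(q-1)\le\beta,\qquad q^2\le1+\eta,\qquad q\le1+\eta/6,\qquad(1+\eta)/q\ge1+5\eta/6.$$
If the claim fails, there is a trajectory with $\|x_0\|=1$ and a first time $T$ at which $\|x_T\|>1+\eta$. Then $T>2N$ and $0<\|x_t\|\le4$ for $t\le T$. Lemma 4.3 applies to every piece of length $N$. It gives $s\le N$ and $t\ge T-N$ such that $x_s$ and $x_t$ are within $\eta/(12K)$ of $\Lambda$.

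We have $\|x_s\|\le q$ and $\|x_t\|\ge(1+\eta)/q$. By (9.1),
$$x_s\le(1+\eta/3)\xi,\qquad x_t\ge(1+2\eta/3)\xi.$$
Now (9.2) gives $\lambda>1$, a contradiction. The claim is proved.

Put $\psi=\sup_{T\ge0}w_T$. Then $\phi\le\psi\le(1+\eta)\phi$, and $\psi(y)\le\psi(x)$ for $(x,y)\in\mathcal B$. So $P=(\mathcal B,\psi)$ is a nonblocking model. The functions $v_T(P,\cdot)$ are monotone and homogeneous, and $w_T\le v_T(P,\cdot)\le(1+\eta)w_T$.

Choose $\delta_k\downarrow0$ with $\delta_k\le k^{-2}$ so that the claim holds with $\eta=k^{-2}/2$. Let $\mathfrak P_k$ consist of the models $P$ obtained from $\delta_k$-close technologies with growth rate $1$. This is a nonblocking scheme.

**Step 2. Verification of (C).** Let $\beta>0$, let $k$ be large and let $P\in\mathfrak P_k$. Put $\gamma=v(P,\xi)$. Then $\gamma\ge1/K$, since $Kw_T(\xi)\ge1$.

By Lemma 4.5(2), for each $S$ there is $z\le(\gamma+(K+2)\beta)\xi$ with $v_S(P,z)\ge\gamma-\beta$. Hence
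$$v_S(P,\xi)\ge\frac{\gamma-\beta}{\gamma+(K+2)\beta}\ge1-K(K+3)\beta.$$
Thus $v(P,\xi)\to1$ as $k\to\infty$, uniformly over $P\in\mathfrak P_k$. If $\rho(z,\Lambda)\le1/k$, then (9.1) gives
$$v(P,z)\ge(\|z\|-2K/k)\,v(P,\xi).$$
This proves (C).

**Step 3. Conclusion.** If $P\in\mathfrak P_k$, $x_0\in B(M)$ and $\|x_T\|\ge(1-\delta)w_T(x_0)$, then the trajectory is $2M(\delta+k^{-2})$-optimal for $P$. Apply Theorem 3.1(2) with $\epsilon/2$, taking $k$ large and $\delta$ small. It gives the required estimate, with $|c-v(P,x)|\le\epsilon/2$.

If $x\ge\kappa\xi$, then $\kappa\le M$ and $v(P,x)\ge\kappa v(P,\xi)\ge\kappa-\epsilon/2$ for large $k$. Hence $c\ge\kappa-\epsilon$. □
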